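# When Is Paid Peering Alone Enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the peering model of Wang, Xu and Ma, an Internet access provider (IAP) divides its capacity between paid and settlement-free peering. They proved that a profit-maximizing IAP never offers settlement-free peering alone. We show that their sufficient condition for offering paid peering alone cannot be satisfied, and we replace it with a sharp threshold. The threshold compares the elasticity $E$ of the odds of content providers' values with an index $\tau\ge2$ of the congestion technology. Under mild regularity assumptions, we prove the following. 1) If $E\ge\tau$ everywhere, any scheme with both peering types can be replaced by paid peering alone, with no loss of profit and no change in any user's surplus. For nondecreasing $E$, this condition is also necessary for paid peering alone to achieve the optimal profit under all user distributions, costs and capacities. 2) Over markets with $\tau\le\tau_0$ and $E\ge\theta$, settlement-free peering multiplies the optimal profit by a worst-case factor of exactly $1$ if $\theta\ge\tau_0$, and exactly $2$ otherwise. 3) If $E>\tau$ everywhere and users' mean residual value is nonincreasing, every scheme that includes settlement-free peering is beaten by paid peering alone in both profit and user welfare.

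## I. Introduction

An Internet access provider (IAP) can connect a content provider (CP) free of charge, or sell it a less congested connection. A settlement-free class keeps low-value CPs on the network, and the IAP bills end-users for their traffic. However, that class also consumes capacity and limits what the other CPs will pay.

Wang, Xu and Ma [1] modeled this trade-off with endogenous congestion. Their main result on profit, Theorem 2, rules out *pure free peering* and gives first-order conditions in terms of equilibrium elasticities. Two candidates remain: *pure paid peering*, and *hybrid peering*, which offers both types. They give a sufficient condition for each. Their Theorem 3 rules out pure paid peering when only user welfare counts. As we show below, no network in the model satisfies their condition for pure paid peering. The following questions are therefore open.

- Which conditions on the primitives make pure paid peering optimal?
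- How much profit can settlement-free peering add when those conditions fail?
- Do users still need settlement-free peering when the IAP must earn a given profit?

There are two obstacles. First, profit is not concave in the IAP's decisions, so local conditions do not identify the best scheme. Second, closing a class changes the traffic billed to users, which ties the comparison to the user side.

We handle both by merging the two classes into one paid class that carries exactly the same total load. The user side then cancels, and only the payments of CPs have to be compared. The comparison involves the *odds elasticity* $E$ of CPs' values and a *technology index* $\tau$. Under the regularity assumptions of Section II, our results are as follows.

- We exclude pure free peering for every weighted sum of profit and user welfare with positive weight on profit. We exclude hybrid peering as well when $E>\tau$ everywhere (Theorem 1). For nondecreasing $E$, the condition $E\ge\tau$ is necessary and sufficient for pure paid peering to achieve the optimal profit under all user distributions, costs and capacities (Corollary 1). Sufficiency extends to any finite number of paid classes (Corollary 2).
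- We show that the worst-case profit ratio between the best scheme and pure paid peering jumps from $1$ to $2$ at the threshold (Theorem 2). We also give explicit optimality conditions (Theorem 3).
- If $E>\tau$ everywhere and users' mean residual value is nonincreasing, we show that every strategy that is Pareto-optimal in profit and user welfare is pure paid (Theorem 4).
- Below the threshold, for a class of distributions that includes the uniform and exponential ones, we find the exact user-side margin up to which optimal strategies must be pure paid, uniformly over a class of technologies (Corollary 3).

We do not classify every individual market below the threshold, where the answer can depend on the user side.

## II. Network Model

We use the model of [1]. All references to [1] concern its arXiv text.

### A. Users and Content Providers

Users and CPs have values per unit of traffic with distributions $F_u$ and $F_v$. At a user-side price $p>0$, the active population is $M(p)=1-F_u(p)$. Its surplus per unit of usage is $S(p)=\int_p^\infty(u-p)\,dF_u$, and $s(p)=S(p)/M(p)$ is its mean residual value. The demand for a CP is independent of its value, and we normalize mean demand to one. We write $F=F_v$, $X=1-F$ and $f=F'$.

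**Assumption 1.** Both distributions are continuous, vanish at $0$ and have finite means. They are continuously differentiable on $(0,\bar u)$ and $(0,\bar v)$ respectively, where $\bar u,\bar v\le\infty$ are the upper ends of their supports. Moreover, $F(v)>0$ for $v>0$.

### B. Peering Types and Technology

At congestion level $\phi$, a fraction $G(\phi)$ of demand is realized. This fraction is called the *gain*. Each unit of load needs capacity $H(\phi)$. We call $(G,H)$ the *technology*.

**Assumption 2.** The functions $G:[0,1]\to[0,1]$ and $H:(0,1]\to[0,\infty)$ are continuous, with continuous negative derivatives on $(0,1)$. Also $G(0)=1$, $G(1)=0$, and $H(\phi)\to\infty$ as $\phi\to0$.

Positivity of $F$ and nonvanishing of $G'$ and $H'$ are not stated in [1]. Its numerical examples satisfy both assumptions.

We index a class by its gain and set
$$h(g)=H(G^{-1}(g)),\qquad K(g)=g\,h(g),\qquad 0\le g<1 .$$
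Thus $K(g)$ is the capacity needed per unit of demand. It increases from $0$ to $\infty$, and $h',K'>0$ on $(0,1)$.

Let $g$ and $l$ be the gains of paid and settlement-free peering, and let $q>0$ be the price of paid peering. A CP of value $v$ pays if and only if $(v-q)g\ge vl$.

### C. Capacity Allocation and Equilibrium

A *strategy* $(p,q,r)$ gives the fraction $r$ of the capacity $c>0$ to paid peering. It is pure free if $r=0$, pure paid if $r=1$, and hybrid otherwise. In equilibrium, each class needs exactly the capacity allocated to it. We disregard prices so high that a class with positive capacity is empty.

Given class loads $d_h,d_l$ and a unit cost $k>0$, the profit and user welfare are
$$U=(p+q-k)d_h+(p-k)d_l,\qquad W=s(p)(d_h+d_l).$$
A *market* is a choice of $(G,H,F_v,F_u,k,c)$. Let $U^*$ be the supremum of profit over all strategies, and $U_{\rm paid}$ its supremum over pure paid strategies.

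A single class that has all the capacity and faces demand $y$ carries the load
$$d(y)=yK^{-1}(c/y)\le y,\qquad d(0)=0 .$$
For $y>0$ we have $d'(y)=g^2h'(g)/K'(g)>0$, where $g=K^{-1}(c/y)$. Pure paid peering earns $(p+q-k)\,d(M(p)X(q))$, and pure free peering is its limit as $q\to0$.

**Lemma 1.** *Hybrid strategies correspond one-to-one to tuples $(p,v,l,g)$ with $p>0$, $0<v<\bar v$, $0<l<g<1$ and*
$$M(p)\,[X(v)K(g)+F(v)K(l)]=c. \tag{1}$$
*Here $v$ is the value of the indifferent CP and $q=v(1-l/g)$. With the per-user load $D=X(v)g+F(v)l$,*
$$U=M(p)\,[(p-k)D+v(D-l)],\qquad W=S(p)D. \tag{2}$$
*Pure paid strategies correspond to $l=0$ and $v=q$.*

An active user of value $u$ receives $(u-p)D$. Hence no user is affected by a change that preserves $p$ and $D$.

## III. Peering Schemes under Optimal Strategies

We first define the two quantities to be compared. We then study profit, and finally user welfare.

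### A. Odds Elasticity and Technology Index

Corollary 4 of [1] concludes that pure paid peering is optimal if $H(\epsilon^H_\phi/\epsilon^G_\phi+1)$ increases with $\phi$. Here $\epsilon^H_\phi$ and $\epsilon^G_\phi$ are the congestion elasticities of $H$ and $G$.

**Proposition 1.** *No technology satisfies this hypothesis.*

A usable condition also has to involve the CPs' values.

**Definition 1.** The *odds elasticity* of CPs' values is
$$E(v)=\frac{d\log(F(v)/X(v))}{d\log v}=\frac{vf(v)}{F(v)X(v)},\qquad 0<v<\bar v.$$

**Definition 2.** Let $\Delta(l,g)=K(l)-K(g)+K'(g)(g-l)$. The *technology index* $\tau$ is the infimum of all $\theta>0$ such that
$$\Delta(l,g)\ge(1-l/g)^\theta\,\Delta(0,g)\qquad\text{for all }0<l<g<1. \tag{3}$$
If there is no such $\theta$, then $\tau=\infty$.

When a few CPs are moved from gain $g$ to gain $l$ and the freed capacity is reused, $\Delta(l,g)/K'(g)$ is the load lost per CP moved. So (3) compares the cost of degrading a CP with the cost of disconnecting it. Since $\Delta(0,g)=g^2h'(g)>0$, inequality (3) holds for every finite $\theta\ge\tau$.

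**Lemma 2.**
1. *$\tau\ge2$, with equality if and only if $h$ is convex.*
2. *If $h$ is a convex function of $g^{1/n}$ for a real $n\ge1$, then $\tau\le n+1$.*
3. *$\tau\ge1+\dfrac{h(g)-h(0)}{gh'(g)}$ for every $g\in(0,1)$.*

### B. Profit-optimal Strategy

For $\alpha\in(0,1]$, let $V_\alpha=\alpha U+(1-\alpha)W$. Profit maximization is the case $\alpha=1$.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold.*

1. *For each $\alpha\in(0,1]$, every pure free strategy has a lower $V_\alpha$ than some hybrid strategy with the same $p$.*
2. *Suppose $E\ge\tau$ on $(0,\bar v)$. For every hybrid strategy there is a pure paid strategy with the same $p$, the same total load and at least the same profit. If $E>\tau$ on $(0,\bar v)$, the profit is strictly larger, and every maximizer of $V_\alpha$ has $r=1$.*
3. *Suppose $\limsup_{v\downarrow0}E(v)<\tau$. For every $k$ there are $F_u$ and $c$ such that $U^*>U_{\rm paid}$.*

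For $\alpha=1$, part 1 is the conclusion $r\ne0$ of [1, Theorem 2]. Part 2 sharpens it to $r=1$, with no condition on the user distribution, cost or capacity. It needs no convexity of the optimization problem. Part 3 shows that $\tau$ is the correct threshold for each individual technology.

Part 2 compares strategies directly, so it does not presuppose a maximizer. Under its hypothesis, a profit maximizer exists if, for example, both supports are bounded, users' values are bounded away from zero and $\bar u+\bar v>k$. Indeed, the pure paid profit then has a positive maximum over a compact set of prices, and parts 1 and 2 exclude $q=0$.

**Corollary 1.** *Fix a technology and a CP distribution with nondecreasing $E$. Then $U^*=U_{\rm paid}$ for all $(F_u,k,c)$ if and only if $E(0+)\ge\tau$.*

The sufficient condition also applies to richer menus. Each class now has its own price and capacity, and every CP chooses the class it prefers.

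**Corollary 2.** *Suppose $E\ge\tau$ on $(0,\bar v)$. Consider a menu of one settlement-free class and $m\ge1$ paid classes, all nonempty and with distinct gains. It can be replaced by a menu of $m$ paid classes alone, with the same $p$, the same total load and at least the same profit.*

One might expect settlement-free peering to add little just below the threshold. In the worst case, it adds as much there as it ever can.

**Theorem 2.** *Every market satisfies $U^*\le2U_{\rm paid}$. Fix $2\le\tau_0<\infty$ and $\theta>0$. Over all markets with $\tau\le\tau_0$, $E\ge\theta$ everywhere and $U_{\rm paid}>0$,*
$$\sup\frac{U^*}{U_{\rm paid}}=\begin{cases}1&\text{if }\theta\ge\tau_0,\\ 2&\text{if }\theta<\tau_0.\end{cases}$$

The next result gives optimality conditions that, unlike those of [1, Theorem 2], contain no derivatives of the equilibrium. Write $\mu(v)=vX(v)/F(v)$.

**Theorem 3.** *Suppose a strategy maximizes $V_\alpha$ for some $\alpha\in(0,1]$. If it is hybrid, then $\Delta(l,g)>0$ and*
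$$E(v)=\frac{(g-l)\,[K'(g)-K'(l)]}{\Delta(l,g)}. \tag{4}$$
*If in addition $\alpha=1$, then $p-k>\mu(v)$. If the strategy is pure paid, then $E(q)\ge1+\dfrac{h(g)-h(0)}{gh'(g)}$.*

**Summary of Implications:** An IAP whose CPs satisfy $E\ge\tau$ can close its settlement-free class without knowing anything about its users. For any weaker lower bound on $E$, there are markets in which doing so costs almost half of the profit.

### C. Welfare-optimal Strategy

We now suppose that a regulator maximizes user welfare subject to a floor on profit.

**Theorem 4.** *Suppose $s(p)$ is nonincreasing. Then every pure free strategy is strictly worse in both $U$ and $W$ than some hybrid strategy. If also $E>\tau$ on $(0,\bar v)$, every strategy with $r<1$ is strictly worse in both $U$ and $W$ than some pure paid strategy. In that case, for any $U_0$, every maximizer of $W$ subject to $U\ge U_0$ is pure paid.*

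The hypothesis on $s$ holds whenever $F_u$ has a nondecreasing hazard rate. The theorem is consistent with [1, Theorem 3], which states that an unconstrained maximizer of $W$ has $r\ne1$. Without a profit floor, a pure paid strategy can always be improved by lowering $q$.

**Summary of Implications:** Under both hypotheses of Theorem 4, a regulator concerned with users and the IAP gains nothing by requiring a settlement-free class. As in [1], $W$ omits the surplus of CPs. Pure paid peering disconnects low-value CPs, and protecting them is a separate reason for such a requirement.

## IV. Sensitivities of the Threshold

### A. Congestion Sensitivity

The power law $F(v)=v^\gamma$ on $[0,1]$ has $E=\gamma/(1-v^\gamma)$. The Weibull law of shape $\gamma$ has $E=\gamma v^\gamma/(1-e^{-v^\gamma})$. Both increase from $\gamma$. By Corollary 1, pure paid peering achieves $U^*$ for all $(F_u,k,c)$ exactly when $\gamma\ge\tau$.

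The simulations in [1] use $G=1-\phi^{1/\beta}$ and $H=1/\phi$. Then $h=(1-g)^{-\beta}$ is convex, so $\tau=2$ for every congestion sensitivity $\beta$. Their choice $\gamma=0.33$ lies below this threshold. For $\beta=1$, condition (4) becomes $E(v)=1+\phi_h/\phi_l$, where $\phi_h<\phi_l$ are the two congestion levels. Under the power law, the share of paying CPs at any hybrid optimum therefore lies between $\gamma/2$ and $\gamma$.

For $G=(1-\phi)^n$ with $n\ge1$ and $H=1/\phi$, we have $h=1/(1-g^{1/n})$. Parts 2 and 3 of Lemma 2, with $g\to0$ in the latter, give $\tau=n+1$. In [1], convex gains represent video traffic and are associated with pure paid peering. In this family, a more convex gain raises the threshold instead.

### B. User-side Margin

Uniform and exponential values have $E(0+)=1$ and so fall below every threshold. Pure paid peering can still be guaranteed if users' values are not too high. Consider technologies with
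$$(g-l)\,[K'(g)-K'(l)]\le\theta\,\Delta(l,g)\qquad\text{for all }0<l<g<1. \tag{5}$$
The two families above satisfy (5) with $\theta=2$ and $\theta=n+1$ respectively, as shown in the Appendix.

**Corollary 3.** *Suppose $F$ has a nondecreasing hazard rate, $E$ is strictly increasing, and $E(v^\circ)=\theta\ge2$.*

1. *If the technology satisfies (5) and $\bar u-k\le\mu(v^\circ)$, every profit-optimal strategy is pure paid.*
2. *For every $m>\mu(v^\circ)$, there is a market with this $F$, a technology satisfying (5) and $\bar u-k\le m$ in which $U^*>U_{\rm paid}$.*

For uniform values on $[0,\bar v]$, the critical margin $\mu(v^\circ)$ equals $\bar v/\theta$. For exponential values and $\theta=2$, it is about $0.406$ times the mean.

## V. Related Work

The closest work is [1], which supplies the model and the exclusion of pure free peering under profit maximization. Ma and Misra [8, Theorem 4] showed that a monopolist gives all its capacity to the premium class when its payoff is revenue from CPs alone. Here the settlement-free class also earns revenue from users. Nikkhah and Jordan [10] study how paid peering fees affect user prices.

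Splitting capacity into separately priced classes is Odlyzko's Paris Metro Pricing [11], whose viability was studied by Chau et al. [4]. Zou et al. [12] derived the optimal continuum of classes in a one-sided model. Our use of qualities and boundary values as variables, and the first-order argument for Theorem 3, follow their approach and that of Mussa and Rosen [9]. The idea that priority classes can give a Pareto improvement goes back to Chao and Wilson [3].

Conditions under which a single quality is optimal are known in other screening models. Examples are Anderson and Dana [2], Jeon et al. [5], and Light et al. [6], whose condition concerns demand elasticity. Liu et al. [7] recently proved that, in their two-sided model, $m$ of $n$ optimal qualities retain a tight fraction $m/n$ of profit. The upper bound of $2$ in Theorem 2 is an elementary bound of the same kind. To our knowledge, the threshold $E\ge\tau$, its necessity, and the jump in Theorem 2 are new.

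## VI. Conclusions

We have shown that settlement-free peering is unnecessary for profit when the odds elasticity of CPs' values is everywhere at least the technology index. For nondecreasing odds elasticities, no weaker condition works for all user distributions, costs and capacities. Just below the threshold, settlement-free peering can nearly double profit. A classification of individual markets below the threshold remains open.

## Appendix

**Proof of Lemma 1:** A hybrid equilibrium satisfies
$$M(p)X(v)K(g)=rc,\qquad M(p)F(v)K(l)=(1-r)c,\qquad q=v(1-l/g).$$
These conditions give (1) and the stated ranges. Conversely, they define $q$ and $r$ from any such tuple. For fixed $(p,r)$, the first two equations make $g$ nondecreasing and $l$ nonincreasing in $v$. So $v(1-l/g)$ is strictly increasing where it is positive, and $q$ determines $v$. Finally, $qX(v)g=vX(v)(g-l)=v(D-l)$, which gives (2). The case $r=1$ forces $l=0$. ∎

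**Proof of Proposition 1:** We have $H(\epsilon^H_\phi/\epsilon^G_\phi+1)=H+GH'/G'=K'(G(\phi))$. If this increases with $\phi$, then $K$ is concave on $(0,1)$ and hence bounded above near $1$. This contradicts $K(g)\to\infty$ as $g\to1$. ∎

**Proof of Lemma 2:** Direct calculation gives $\Delta(l,g)=g(g-l)h'(g)-l\,[h(g)-h(l)]$. With $\zeta=1-l/g$, inequality (3) is therefore equivalent to
$$g^2h'(g)\,(\zeta-\zeta^\theta)\ge l\,[h(g)-h(l)]. \tag{6}$$

1) For $\theta=2$, (6) says $h'(g)\ge[h(g)-h(l)]/(g-l)$ for all $l<g$, which is equivalent to convexity. If (3) held for some $\theta<2$, it would hold for $2$. Then $h'$ would be monotone, so $K'$ would be differentiable at some $g$. At that point $\Delta(l,g)=\int_l^g[K'(g)-K'(t)]\,dt=O((g-l)^2)$ as $l\uparrow g$, contradicting (3).

2) Put $\nu=1/n$ and $t=l/g$. Convexity in $g^\nu$ gives $h(g)-h(l)\le gh'(g)(1-t^\nu)/\nu$. Hence
$$\frac{\Delta(l,g)}{\Delta(0,g)}\ge\frac{P(t)}{\nu},\qquad P(t)=t^{1+\nu}+\nu-(1+\nu)t .$$
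By the weighted arithmetic-geometric mean inequality,
$$(n+1)P(t)+(1-t)P'(t)=(n+1)\big[(1-\nu)t^{1+\nu}+\nu t^\nu-t\big]\ge0. \tag{7}$$
So $P(t)/(1-t)^{n+1}\ge P(0)=\nu$, which gives (3) with $\theta=n+1$.

3) Divide (6) by $l$ and let $l\downarrow0$. ∎

**Proof of Theorem 1:** The main step is a lemma that merges two classes while preserving both load and capacity.

**Lemma 3.** *Let $\tau\le\theta<\infty$, $0<l<g<1$ and $0<x<1$. Put $D=xg+(1-x)l$ and $z=1-l/D$. There are $\hat g\in(l,g)$ and $\hat x\in(x,1)$ such that*
$$\hat x\hat g=D,\qquad \hat xK(\hat g)=xK(g)+(1-x)K(l),\qquad \frac{1-\hat x}{\hat x}\ge z^\theta\,\frac{1-x}{x}.$$

*Proof of Lemma 3:* Let $\pi=xg/D\in(0,1)$. Define $\hat g\in(l,g)$ by $h(\hat g)=\pi h(g)+(1-\pi)h(l)$, and let $\hat x=D/\hat g>x$. The two equalities then hold. Put $n=\theta-1\ge1$. It suffices to prove
$$\hat g-D\ge z^n(g-D). \tag{8}$$
Indeed, (8) gives $\hat x<1$ and
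$$\frac{1-\hat x}{\hat x}=\frac{\hat g-D}{D}\ge z^{n+1}\frac{g-D}{D-l}=z^\theta\,\frac{1-x}{x}.$$

*Step 1: integrating the index condition.* For $t>l$, let $\zeta_t=1-l/t$, so that $\zeta_t'=l/t^2$. By (6),
$$\frac{h'(t)}{h(t)-h(l)}\ge\frac{\zeta_t'}{\zeta_t(1-\zeta_t^n)}=-\frac1n\,\frac{d}{dt}\log(\zeta_t^{-n}-1).$$
Thus $[h(t)-h(l)]^n(\zeta_t^{-n}-1)$ is nondecreasing in $t$. Write $\zeta=\zeta_g$ and $\xi=\zeta_{\hat g}$. Comparing $t=\hat g$ with $t=g$ gives $\pi^n(\xi^{-n}-1)\le\zeta^{-n}-1$.

Note that $z=\pi\zeta<\zeta$. Define $\eta\in(z,1)$ by
$$\eta^n+\zeta^n=1+z^n. \tag{9}$$
The last inequality then reads $\xi\ge z/\eta$, that is, $\hat g\ge l\eta/(\eta-z)$. Since $D=l/(1-z)$ and $g=l/(1-\zeta)$,
$$\frac{\hat g-D}{g-D}\ge z\cdot\frac{1-\zeta}{\eta-z}\cdot\frac{1-\eta}{\zeta-z}. \tag{10}$$

*Step 2: bounding the two fractions.* For $0<a<b$,
$$b^n-a^n=(b-a)(ab)^{(n-1)/2}\sigma(b/a),\qquad\text{where }\ \sigma(e^{2t})=\frac{\sinh nt}{\sinh t}.$$
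The function $\sigma$ is nondecreasing on $(1,\infty)$, because $n\coth nt\ge\coth t$ for $t>0$.

By (9), $\eta^n\zeta^n-z^n=(1-\eta^n)(1-\zeta^n)>0$, so $\eta/z>1/\zeta$. Applying the identity to both sides of $1-\zeta^n=\eta^n-z^n$ gives
$$\frac{1-\zeta}{\eta-z}=\Big(\frac{\eta z}{\zeta}\Big)^{(n-1)/2}\frac{\sigma(\eta/z)}{\sigma(1/\zeta)}\ge\Big(\frac{\eta z}{\zeta}\Big)^{(n-1)/2}.$$
The same bound holds with $\eta$ and $\zeta$ exchanged. The product of the two fractions in (10) is therefore at least $z^{n-1}$. This proves (8) and the lemma.

*Part 1.* Take a pure free strategy with gain $g_0=K^{-1}(c/M(p))$. Fix $v\in(0,\bar v)$ and put $x=X(v)$. Set $l=g_0-x\varepsilon$ and determine $g$ by (1). Then $g=g_0+(1-x)\varepsilon+o(\varepsilon)$, so the strategy is hybrid for small $\varepsilon>0$. Also $D=g_0+o(\varepsilon)$. By (2), at $\varepsilon=0$,
$$\partial_\varepsilon U=M(p)\,vx>0,\qquad \partial_\varepsilon W=0. \tag{11}$$
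Hence $V_\alpha$ increases.

*Part 2.* Since $E\ge\tau$, the index is finite. Given a hybrid tuple $(p,v,l,g)$, apply Lemma 3 with $x=X(v)$ and $\theta=\tau$. Choose $\hat q\in(0,v)$ with $X(\hat q)=\hat x$. The pure paid strategy with prices $(p,\hat q)$ has gain $\hat g$ and the same per-user load $D$. Integrating $E\ge\tau$ from $\hat q$ to $v$ gives
$$\Big(\frac{\hat q}{v}\Big)^\tau\ge\frac{F(\hat q)/X(\hat q)}{F(v)/X(v)}\ge z^\tau .$$
Thus $\hat qD\ge zvD=v(D-l)$, and by (2) profit does not fall. If $E>\tau$, the first inequality is strict. Since $W$ is unchanged, part 1 then leaves only $r=1$ for a maximizer.

*Part 3.* Choose $\theta$ with $\limsup_{v\downarrow0}E(v)<\theta<\tau$. Then (3) fails at some pair $0<l<g_0<1$. We can therefore fix $L>g_0/(g_0-l)$ with
$$L^\theta\max\{\Delta(l,g_0),0\}<\Delta(0,g_0). \tag{12}$$
Let $c=K(g_0)$, so that $d(1)=g_0$. Let $F_u$ have support $[A+k,A+k+1]$, where $A\to\infty$.

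The function $(p+q-k)\,d(M(p)X(q))$ is continuous on $[A+k,A+k+1]\times[0,\infty)$. It tends to zero uniformly as $q\to\infty$, since $d(y)\le y$ and $qX(q)\to0$. Its maximum equals $U_{\rm paid}$. Let $(p,q)$ attain it. Then
$$Ag_0\le U_{\rm paid}\le(A+1)\,d(M(p)X(q))+\int v\,dF .$$
Consequently $M(p)\to1$, $q\to0$, and $b:=c/M(p)\to K(g_0)$. If $q=0$ for some $A$, part 1 gives $U^*>U_{\rm paid}$. So assume $q>0$.

Suppose a share $e$ of the CPs receives gain $j$ and the others use the remaining capacity. The per-user load is
$$\Lambda(e,j)=ej+(1-e)g,\qquad g=K^{-1}\Big(\frac{b-eK(j)}{1-e}\Big).$$
Differentiation gives $\partial_e\Lambda=-\Delta(j,g)/K'(g)$, and $\Lambda(0,j)$ does not depend on $j$.

The pure paid optimum has load $D=\Lambda(F(q),0)$. Compare it with the hybrid strategy that has the same $p$, boundary value $Lq$ and free gain $l$. Its load is $\tilde D=\Lambda(F(Lq),l)$. Since $E\le\theta$ near zero, $F(Lq)\le L^\theta F(q)$ for large $A$. By continuity of $K'$ and (12),
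$$\tilde D-D=\frac{F(q)\Delta(0,g_0)-F(Lq)\Delta(l,g_0)}{K'(g_0)}+o(F(q))>0 .$$
Both loads tend to $g_0$, and $L(g_0-l)>g_0$. Hence $Lq(\tilde D-l)>qD$ for large $A$. As $p>k$, both terms of the profit in (2) are larger under the hybrid strategy. ∎

**Proof of Corollary 1:** If $E(0+)\ge\tau$, then $E\ge\tau$ everywhere, and parts 1 and 2 of Theorem 1 apply. Otherwise part 3 applies. ∎

**Proof of Corollary 2:** The case $m=1$ is Theorem 1, so let $m\ge2$. A menu has gains $l=g_0<g_1<\dots<g_m$ and boundary values $v_1<\dots<v_m$. Any such increasing sequences are implemented by the prices given by $q_0=0$ and
$$q_ig_i=q_{i-1}g_{i-1}+v_i(g_i-g_{i-1}).$$
The revenue from CPs, per user, is $\sum_iv_iX(v_i)(g_i-g_{i-1})$.

Apply Lemma 3 to the CPs below $v_2$, with $\theta=\tau$, $g=g_1$ and $x=1-F(v_1)/F(v_2)$. Define $\hat v<v_1$ by $F(\hat v)=F(v_2)(1-\hat x)$. Replace $(g_0,g_1,v_1)$ by $(0,\hat g,\hat v)$. This preserves load and capacity.

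Put $\omega=X/F$, so that $\mu=v\omega$. Let $\omega_2,\mu_2$ be their values at $v_2$, and let $y(v)=(\mu-\mu_2)/(\omega-\omega_2)$ for $v<v_2$. Then
$$vX(v)=F(v)\mu_2+y(v)\,[1-F(v)/F(v_2)].$$
Using this identity and $\hat x\hat g=D$, the change in revenue is
$$\hat vX(\hat v)\hat g+v_2X(v_2)(g_1-\hat g)-v_1X(v_1)(g_1-l)=D\,[y(\hat v)-z\,y(v_1)].$$

Now $d\mu/d\omega=v(1-1/E)\ge v(1-1/\tau)>0$, so $y>0$. Also $y\le v$, because $\mu_2\ge v\omega_2$. Therefore
$$\frac{d\log y}{d\log(\omega-\omega_2)}=\frac{d\mu/d\omega}{y}-1\ge-\frac1\tau .$$
We have $x/(1-x)=F(v_2)[\omega(v_1)-\omega_2]$, and likewise for $\hat x$ and $\hat v$. So Lemma 3 gives
$$\frac{y(\hat v)}{y(v_1)}\ge\Big(\frac{\omega(v_1)-\omega_2}{\omega(\hat v)-\omega_2}\Big)^{1/\tau}\ge z .$$
Hence revenue does not fall. ∎

**Proof of Theorem 2:** Letting $q\to\bar v$ shows that $U_{\rm paid}\ge0$. A hybrid strategy has $q<v$, $d_h\le d(M(p)X(v))$ and $d_l\le d(M(p))$. So each of the two terms of $U$ is at most $U_{\rm paid}$, which gives the factor $2$. The case $\theta\ge\tau_0$ follows from Theorem 1.

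For $\theta<\tau_0$, we may raise $\theta$ and assume $1<\theta<\tau_0$. Put $n=\tau_0-1$ and $\nu=1/n$. Fix $\kappa$ with
$$1-1/\theta<\kappa<1-1/\tau_0=1/(1+\nu).$$
All limits below are taken as $c\to0$.

*The technology.* Let $l=c^\kappa$ and
$$\Phi(t)=c^2t+\frac{(t-l^\nu)_+^2}{t(1-t)},\qquad G(\phi)=(1-\phi)^n,\qquad H(\phi)=\Phi(1-\phi),$$
where the fraction is zero for $t\le l^\nu$. It is the product of the nonnegative, nondecreasing convex functions $(t-l^\nu)_+^2/t$ and $1/(1-t)$. So $\Phi$ is convex, Assumption 2 holds, and $h(g)=\Phi(g^\nu)$. Lemma 2 gives $\tau\le\tau_0$.

For fixed $\rho>1$, $K(\rho l)$ is at least a positive constant times $l^{1+\nu}$, and $c=o(l^{1+\nu})$. Hence
$$d(\varepsilon)\le(1+o(1))\,\varepsilon l\qquad\text{for each fixed }\varepsilon\in(0,1]. \tag{13}$$

Let $B=\max_{0<y\le1}y^{-1/\theta}d(y)$, attained at $y=x$. The maximum exists because $d(y)\le y$ and $\theta>1$. We have $K(1/2)\le C$ for a constant $C$ independent of $c$. Taking $y=c/C$ gives $B\ge\frac12(c/C)^{1-1/\theta}$, so $\delta:=l/B\to0$. By (13), $y^{-1/\theta}d(y)=O(l)=o(B)$ uniformly on $y\ge\varepsilon$. Hence $x\to0$.

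*The distributions.* Let $F(v)/X(v)=(v/\delta)^\theta$, so that $E\equiv\theta$ and the mean is finite. Let $F_u$ have support $[k+1-c,k+1]$.

*Pure paid strategies.* With $y=X(q)$ we have $q\le\delta y^{-1/\theta}$, so profit is at most $(1+\delta y^{-1/\theta})d(y)$. For $y\ge\varepsilon$, this is at most $(1+o(1))l$ by (13). For $y<\varepsilon$, it is at most $d(\varepsilon)+\delta B\le(1+\varepsilon+o(1))l$. Since $\varepsilon$ is arbitrary, $U_{\rm paid}\le(1+o(1))l$.

*A hybrid strategy.* Take $p=k+1-c$, free gain $l$ and $X(v)=x$, and determine $g$ by (1). We have $K(l)\le c^2$, and $K(tg)\le tK(g)$ for $t\le1$. Thus $g\ge(1-c)K^{-1}(c/x)$, which gives
$$\delta x^{1-1/\theta}g\ge(1-c)\,\delta B=(1-c)\,l .$$
In particular $l/g\to0$, so the strategy is hybrid. Its revenue from CPs is
$$vx(g-l)=(1-x)^{1/\theta}\,\delta x^{1-1/\theta}g\,(1-l/g)\ge(1-o(1))\,l .$$
Its remaining profit is $(1-c)D\ge(1-c)l$. Hence $U^*\ge(2-o(1))l$. ∎

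**Proof of Theorem 3:** Fix the optimal $p$ and let $a=p-k+(1-\alpha)s(p)/\alpha$. By (2), the pair $(v,l)$ maximizes $aD+v(D-l)$, with $g$ determined by (1). The maximum is nonnegative, as letting $q\to\bar v$ shows. So $\lambda:=(a+v)/K'(g)\ge0$.

The derivative in $v$ vanishes, which gives
$$X(v)(g-l)=\lambda f(v)\Delta(l,g).$$
Hence $\lambda$, $f(v)$ and $\Delta(l,g)$ are positive. The derivative in $l$ equals
$$F(v)\,[a-\mu(v)-\lambda K'(l)]=F(v)\,\lambda\,[K'(g)-K'(l)]-v,$$
where $K'(0)=h(0)$ is the right derivative.

If $l>0$, this derivative vanishes. Eliminating $\lambda$ gives (4), and $a-\mu(v)=\lambda K'(l)>0$. If $l=0$, it is nonpositive. Eliminating $\lambda$ gives $E(q)\ge g[K'(g)-h(0)]/\Delta(0,g)$, which is the stated bound. ∎

**Proof of Theorem 4:** In the perturbation used for (11), let $p$ vary as well, with $g_0=K^{-1}(c/M(p))$. Then $U$ and $W$ are continuously differentiable in $(p,\varepsilon)$, and $W(p,0)=s(p)\,d(M(p))$.

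We claim $\partial_pW<0$ at $\varepsilon=0$. If $M'(p)<0$, this follows from $s'\le0$ and $d'>0$. If $M'(p)=0$, it follows from $s'(p)=-1$. By (11), both $U$ and $W$ have positive derivatives along $(p-\rho\varepsilon,\varepsilon)$ for a sufficiently small fixed $\rho>0$. This proves the first statement.

If $E>\tau$, Theorem 1 replaces any hybrid strategy by a pure paid one with equal $W$ and larger $U$. Since $f>0$, lowering $q$ slightly raises $W$ while keeping $U$ larger. The remaining statements follow. ∎

**Proof of Corollary 3:** We first verify (5) for the technologies used. The power $K=g^{1+\nu}$ satisfies (5) with $\theta=1+1/\nu$ when $0<\nu\le1$, by (7). When $\nu\ge1$, it satisfies (5) with $\theta=2$, because $K'$ is convex and lies below its chord on $[l,g]$. A linear term contributes zero to both sides. Condition (5) is linear in $K$, and for convex $K$ it persists when $\theta$ increases. Expanding in series therefore shows that $g(1-g)^{-\beta}$ satisfies (5) with $\theta=2$, and that $g/(1-g^{1/n})$ and $g^{1+1/n}/(1-g^{1/n})$ satisfy it with $\theta=n+1$.

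1) A nondecreasing hazard rate gives $F(v)<-\log X(v)\le vf(v)/X(v)$, so $E>1$. Since $d\log\mu/d\log v=1-E$, the function $\mu$ is decreasing. At a hybrid profit optimum, (4) and (5) give $v\le v^\circ$. Theorem 3 then gives $p-k>\mu(v^\circ)$, contradicting $p<\bar u$. Pure free peering is excluded by Theorem 1.

2) For $v<v^\circ$, put
$$a_0=\theta X(v)/f(v)-v=\mu(v)+\frac{v}{F(v)}\Big(\frac{\theta}{E(v)}-1\Big)>\mu(v).$$
As $v\uparrow v^\circ$, $a_0\to\mu(v^\circ)$. Fix $v$ so that $a_0<m$. The function $(a_0+q)X(q)^{1/\theta}$ is log-concave and stationary at $q=v$, so it is maximized there. Choose $a\in(\mu(v),a_0)$ so close to $a_0$ that
$$Z:=X(v)(a+v)^\theta+F(v)(a-\mu(v))^\theta>X(v)(a_0+v)^\theta=:Z_0 .$$

Let $F_u$ have support $[k+a,k+a_0]$. With $n=\theta-1$, take $G=(1-\phi)^n$ and $H=1/\phi-1$. Then $K(g)=g^{1+1/n}/(1-g^{1/n})\ge g^{1+1/n}$. Hence $d(y)\le c^{1-1/\theta}y^{1/\theta}$ and $U_{\rm paid}\le c^{1-1/\theta}Z_0^{1/\theta}$.

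Now take $p=k+a$, boundary value $v$, and gains $g=t(a+v)^n$ and $l=t(a-\mu(v))^n$. Define $c$ by (1). As $t\to0$, $c=(1+o(1))\,t^{1+1/n}Z$. The profit of this hybrid strategy is
$$X(v)(a+v)g+F(v)(a-\mu(v))l=tZ=(1+o(1))\,c^{1-1/\theta}Z^{1/\theta},$$
which exceeds $U_{\rm paid}$ for small $t$. ∎

## References

[1] X. Wang, Y. Xu, and R. T. B. Ma. Paid peering, settlement-free peering, or both? arXiv:1801.00095, 2018.

[2] E. T. Anderson and J. D. Dana. When is price discrimination profitable? *Management Science*, 55(6), 2009.

[3] H.-P. Chao and R. Wilson. Priority service: Pricing, investment, and market organization. *American Economic Review*, 77(5), 1987.

[4] C.-K. Chau, Q. Wang, and D.-M. Chiu. Economic viability of Paris Metro Pricing for digital services. arXiv:1507.02132, 2015.

[5] D.-S. Jeon, B.-C. Kim, and D. Menicucci. Second-degree price discrimination by a two-sided monopoly platform. *American Economic Journal: Microeconomics*, 14(2):322–369, 2022.

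[6] B. Light, R. Johari, and G. Weintraub. Quality selection in two-sided markets: A constrained price discrimination approach. arXiv:1912.02251, 2019.

[7] Y. Liu, M. Ma, and M. Xiao. Two-sided screening in quality-differentiated markets. arXiv:2611.06097, 2026.

[8] R. T. B. Ma and V. Misra. The public option: A non-regulatory alternative to network neutrality. arXiv:1106.3242, 2011.

[9] M. Mussa and S. Rosen. Monopoly and product quality. *Journal of Economic Theory*, 18(2), 1978.

[10] A. Nikkhah and S. Jordan. A two-sided model of paid peering. *Telecommunications Policy*, 2022.

[11] A. Odlyzko. Paris Metro Pricing for the Internet. In *Proceedings of the 1st ACM Conference on Electronic Commerce*, pages 140–147, 1999.

[12] M. Zou, R. T. B. Ma, X. Wang, and Y. Xu. On optimal service differentiation in congested network markets. arXiv:1701.04076, 2017.
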